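\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newenvironment{proof}{\par\noindent{\it Proof.}\ }{\hfill$\Box$\par\medskip}

\title{Cross entropy via the ranks of pair substitutions\\
on a randomly cut sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cut $n$ letters of an ergodic source $\nu$ at random places, perform $N$ most
frequent pair substitutions (byte-pair encoding) on the pieces, and apply the
same substitutions to $m\gg\log N$ letters of an independent ergodic source
$\mu$. We prove that the logarithms of the ranks of the resulting symbols,
summed and divided by $m$, converge almost surely to the cross entropy. We
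assume that $\nu$ has positive entropy, that the waiting time theorem holds
with at most exponential mean waiting times, and that the density of the cuts
vanishes as $N^{-o(1)}$. No upper bound on $N$ is needed. The mere number of
symbols gives the cross entropy within a sharp factor $2$. For finite memory
sources of positive entropy and $N=n^{o(1)}$, pair statistics give the relative
entropy, when finite, with error $n^{-1/2+o(1)}$. Without cuts the method can
fail even for Markov sources.
\end{abstract}

\section{Introduction}\label{sec:intro}

The relative entropy $d(\mu\|\nu)$ is the price per letter of describing a
source $\mu$ with a code made for another source $\nu$. It is natural to
measure it by training a compressor on one sequence and using it on another.
Since the entropy $h(\mu)$ of every ergodic source can be estimated \cite{zl},
the problem is to estimate the cross entropy
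$h(\mu\|\nu)=h(\mu)+d(\mu\|\nu)$.

In \cite{zm} Ziv and Merhav solved this problem for Markov sources by counting
the phrases of a cross parsing. Barnfield, Grondin, Pozzoli and Raqu\'epas
\cite{bgpr} extended the approach to pairs of sources satisfying decoupling
conditions. Estimators based on contexts are analyzed in \cite{ckv}. Waiting
times give the cross entropy for an arbitrary ergodic $\mu$ and a wide class of
sources $\nu$, as shown in \cite{konto,cdjr}.

A different compressor replaces, again and again, the most frequent pair of
adjacent symbols by a new symbol. It is known as non-sequential recursive pair
substitution (NSRPS) \cite{G}, as Re-Pair \cite{lm} and as byte-pair encoding
\cite{gage,shb}, and it is the usual way of building the vocabulary of a
language model. In \cite{bcg} it is proved that it makes an ergodic source
asymptotically Markov. In \cite{bccd} Benedetto, Caglioti, Cristadoro and Degli
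Esposti proposed to apply the same substitutions to two sources and to read the
cross entropy from the pair statistics. They left open whether substitutions
chosen for $\nu$ compress $\mu$ without bound, and how many of them should be
made on a finite sample. They also reported that, for finite memory, the method
seems to share the limitations of parsing methods.

In \cite{rjr} it is proved, for a single Markov source with positive
transitions, that one-symbol statistics reach the entropy within a factor $2$
after a sequential variant of byte-pair encoding. The order of the
substitutions is used empirically in \cite{hayase,zhang} to infer properties of
the training text. A relation between this order and the frequencies is derived
in \cite{ac} from a closure approximation and a scaling ansatz.

\vskip3pt
Here we make one change in the procedure. Before choosing the substitutions, we
cut the training sequence at a small density $\eps$ of random places. The
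pieces may be much longer than the symbols that will be created. Give the
$j$-th new symbol the \emph{rank} $r=j$, and let $t_1,\dots,t_q$ be the symbols
into which $N$ substitutions transform $m$ letters of $\mu$. Our main result is
that
\begin{equation}\label{main}
\frac1m\sum_{i=1}^q\log r(t_i)\longrightarrow h(\mu\|\nu)
\qquad\text{almost surely.}
\end{equation}
No frequency appears in this formula: the serial numbers of the symbols are
enough. We prove it for independent ergodic sources with $h(\nu)>0$ that
satisfy the waiting time theorem and have at most exponential mean waiting
times, when $\eps\to0$, $\eps=N^{-o(1)}$ and $m\gg\log N$. For instance, $\nu$
may be any irreducible hidden Markov source of positive entropy, and $\mu$ any
ergodic source on its support. The substitutions may be continued until no pair
is repeated.

In this setting we also answer the questions of \cite{bccd} for the cut
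procedure. The compression factor $m/q$ lies asymptotically between
$\log N/(2h(\mu\|\nu))$ and $\log N/h(\mu\|\nu)$. With $n$ training letters,
the pair formula is consistent for $N\le\sqrt n$. Neither the two constants nor
the exponent $1/2$ can be improved. If $\nu$ has finite memory and
$N=n^{o(1)}$, short symbols disappear altogether, the transformed source is
exactly Markov, and the pair formula reproduces the log-likelihood per letter
with error $n^{-1/2+o(1)}+O(m^{-1}\log N)$. Some change in the procedure is
necessary: without cuts, the convergence theorem of \cite{bccd} fails for a
Markov $\nu$ and a periodic $\mu$.

\vskip3pt
Section \ref{sec:notations} fixes the notation and the hypotheses. Section
\ref{sec:nsrps} describes the procedure and relates ranks to frequencies.
Section \ref{sec:waiting} relates frequencies to waiting times. Section
\ref{sec:convergence} contains the main theorem and the examples, and section
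\ref{sec:markov} treats finite memory.

\section{Definitions and notations}\label{sec:notations}

The alphabet $\A$ is finite, logarithms are natural, $|w|$ is the length of a
word $w$, and $\sigma$ is the shift. The sources $\mu$ and $\nu$ are stationary
and ergodic, and $x,y\in\A^{\mathbb Z}$ are independent sequences with these
laws. A word $w$ is \emph{admissible} if $\nu(w)>0$. We write $M_n(w)$, or
$M(w)$, for the number of occurrences of $w$ in $y_1^n$, overlaps included. The
\emph{waiting time} is
$$
W(w,y)=\min\{i\ge1:\ y_i^{i+|w|-1}=w\}.
$$
We call the pair $(\mu,\nu)$ \emph{regular} if there are constants $H$ and $K$
such that
\begin{gather}
\lim_{k\to\infty}\frac1k\log W(x_1^k,y)
=\lim_{k\to\infty}-\frac1k\log\nu(x_1^k)=H\quad\text{a.s.},\label{R1}\\
E_\nu W(w,\cdot)\le e^{K|w|}\quad\text{whenever }\mu(w)>0.\label{R2}
\end{gather}
Since $\nu(W\le R)\le R\nu(w)$, condition (\ref{R2}) and Markov's inequality
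give $\nu(w)\ge e^{-K|w|}/4$ when $\mu(w)>0$. By bounded convergence,
$$
H=h(\mu\|\nu):=\lim_{k\to\infty}-\frac1k\sum_{|w|=k}\mu(w)\log\nu(w).
$$
This is the Ces\`aro limit of the conditional cross entropies
$h_k(\mu\|\nu)=-\sum_{|w|=k,\,a\in\A}\mu(wa)\log\nu(a|w)$ used in \cite{bccd}.

\begin{theo}[Cross entropy and waiting time \cite{konto,cdjr}]
Let $\mu$ be ergodic, with $\mu(w)=0$ whenever $\nu(w)=0$. If $\nu$ is
$\psi$-mixing, or is a function of an irreducible finite Markov chain, then
{\rm(\ref{R1})} holds.
\end{theo}

For a function of an irreducible chain, (\ref{R2}) is automatic: from any
state, an admissible $w$ is emitted within $|w|+O(1)$ steps with probability
$e^{-O(|w|)}$. For a $\psi$-mixing source, trials separated by a fixed gap give
$E_\nu W=O(|w|/\nu(w))$. Thus (\ref{R2}) holds if $\nu(w)\ge e^{-O(|w|)}$ for
admissible words.

We shall use the \emph{maximal ergodic inequality}: for a stationary process
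and a function $g\ge0$, the probability that
$\sup_p p^{-1}\sum_{i=0}^{p-1}g\circ\sigma^i$ exceeds $u$ is at most $Eg/u$. We
also need a theorem of Ornstein and Weiss. Let $p_k$ be the empirical
distribution of the $\lfloor n/k\rfloor$ consecutive non-overlapping $k$-blocks
of $y_1^n$.

\begin{theo}[Empirical entropy \cite{ow}, {\cite[Theorem II.3.1]{shields}}]
\label{empirical}
Let $h=h(\nu)>0$ and $\eta>0$. There are sets $T_k\subset\A^k$ with
$|T_k|\le e^{k(h+\eta)}$ such that, almost surely, for all large $k$ and all
$n\ge e^{kh}$, we have $p_k(T_k)>1-\eta$, and $p_k(B)<\eta$ for every set $B$
with $|B|\le e^{k(h-\eta)}$.
\end{theo}

\section{Pair substitutions on a cut sequence}\label{sec:nsrps}

A \emph{pair substitution} scans a string from left to right and replaces the
occurrences of a given pair of symbols with a new symbol. We identify each
symbol with the word over $\A$ that it spells. Given an ordered list of
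substitutions, the \emph{parsing} of a finite or one-sided infinite word is the
string obtained by applying them in order. The following fact is essentially
\cite[Theorem 2.1]{bcg}; see also \cite{vieira}.

\begin{lemma}[Pair constraints]\label{local}
A block of consecutive symbols of a parsing is a parsing. A string of at least
two symbols is a parsing if each of its adjacent pairs is a parsing.
\end{lemma}

\begin{proof}
As long as a junction between two letters is not erased, no replacement crosses
it and every scan starts afresh there. Its two sides therefore evolve as they
would separately, which proves the first claim. For the second, parse the word
spelled by $t_1t_2\cdots$. If some junction between the $t_i$ is erased,
consider the earliest step at which this happens and the leftmost such junction
at that step, say between $t_i$ and $t_{i+1}$. It is then erased also in the
word $t_it_{i+1}$ alone, a contradiction. Hence each $t_i$ is parsed as it
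would be alone, into one symbol.
\end{proof}

The procedure has parameters $\eps\in(0,1/2]$ and $N$.
\begin{enumerate}
\item Cut each of the $n-1$ junctions of $y_1^n$ with probability $\eps$,
independently of each other and of $x$ and $y$. Let $D(w)$ be the number of
pieces equal to $w$.
\item For $j=1,\dots,N$, choose a pair with the largest number $c_j$ of
non-overlapping occurrences inside the pieces, breaking ties in any way, and
substitute it in every piece. We require $c_N\ge1$. The new symbol $t$ has rank
$r(t)=j$. Letters are given rank $1$.
\item Compute the parsing $t_1\cdots t_q$ of the uncut word $x_1^m$.
\end{enumerate}
Let $F(t)$ and $F(s,t)$ count all occurrences of a symbol and of a pair in the
final parsings of the pieces, and put $F=\sum_t(F(t)+1)$. We consider three
estimators:
\begin{gather*}
\hat h_r=\frac1m\sum_{i=1}^q\log r(t_i),\qquad
\hat h_0=\frac1m\sum_{i=1}^q\log\frac{F}{F(t_i)+1},\\
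\hat h_1=\frac1m\sum_{i=1}^{q-1}\log\frac{F(t_i)+1}{F(t_i,t_{i+1})+1}
+\log(1-\eps).
\end{gather*}
The last one is the empirical form of the formula of \cite{bccd}, corrected for
the cuts.

All limits are taken as $n\to\infty$. The sequences $\eps=\eps_n$ and $m=m_n$
are deterministic, $N=N_n$ may depend on the data, and the cuts for different
$n$ may be coupled in any way. Our basic condition is that, almost surely,
\begin{equation}\label{cuts}
\log(1/\eps)=o(\log N).
\end{equation}
It implies $N\to\infty$ and, since $N\le n$, also $\eps=n^{-o(1)}$. We put
$\tau_j=\log(n/c_j)$.

\begin{lemma}\label{greedy}
\begin{enumerate}
\item[\rm(a)] The sequence $\tau_j$ is nondecreasing, and
$\log j\le\tau_j\le\log n$.
\item[\rm(b)] If the parsing of $w$ after $j-1$ steps has at least two symbols,
then $D(w)\le c_j$.
\item[\rm(c)] The symbol $t$ created at step $j$ satisfies
$D(t)\le c_j\le M(t)$. If $s$ and $t$ are adjacent in a final parsing, then
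$D(st)\le c_N\le n/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
After step $j$, a pair containing the new symbol occurs at most $c_j$ times,
and the other pairs have gained no occurrences. Thus $c_{j+1}\le c_j$. Step $i$
shortens the text by $c_i$, so $jc_j\le n$. This proves (a). In (b), every
piece equal to $w$ contains the first pair of the parsing of $w$. Claim (c)
follows from (a), (b) and Lemma \ref{local}, because an occurrence of the
symbol $t$ is an occurrence of the word $t$.
\end{proof}

Claim (b) is the familiar observation that a frequent word of a segmented text
becomes a symbol. Random cuts make it applicable to every frequent substring.
Put
$$
\pi_k=\frac{\eps^2(1-\eps)^k}{k+1}.
$$

\begin{lemma}\label{pieces}
Almost surely, for all large $n$, every word $w$ with
$\pi_{|w|}M(w)\ge32\log n$ satisfies $D(w)\ge\pi_{|w|}M(w)/2$.
\end{lemma}

\begin{proof}
Fix $y$ and let $k=|w|$. At least $M(w)/(k+1)$ occurrences of $w$ start in the
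same residue class modulo $k+1$. Each of them is a piece with probability at
least $\eps^2(1-\eps)^k$, and these events involve disjoint sets of junctions.
By Chernoff's bound the claim fails for $w$ with probability at most
$e^{-\pi_kM(w)/8}\le n^{-4}$. At most $n^2$ words occur in $y_1^n$, so the
Borel--Cantelli lemma applies.
\end{proof}

\begin{theo}[Ranks and frequencies]\label{ranks}
If $h(\nu)>0$, $\eps\to0$ and {\rm(\ref{cuts})} holds, then almost surely
$$
\max_{j\le N}|\tau_j-\log j|=o(\log N).
$$
\end{theo}

\begin{proof}
Put $h=h(\nu)$ and fix $0<\eta<\min(h,1/4)$. Let $\eta\log N\le u\le\log n$ and
$k=\lfloor u/(h+3\eta)\rfloor$. The following estimates hold for large $n$,
uniformly in $u$.

Apply Theorem \ref{empirical}, and discard from $T_k$ the words with
$p_k(v)<e^{-k(h+\eta)}/4$. The remaining words have total mass greater than
$3/4-\eta>\eta$, so there are more than $e^{k(h-\eta)}$ of them. Each has
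$M(v)\ge ne^{-k(h+\eta)}/(8k)$. Our hypotheses give $\log(1/\pi_k)=o(k)$, whence
$$
\pi_kM(v)/2\ge ne^{-k(h+2\eta)}.
$$
The right side exceeds $ne^{-u}$ and is at least $n^{\eta/(h+3\eta)}$. By Lemma
\ref{pieces}, all these words have $D(v)>ne^{-u}$.

If $\tau_j\ge\eta\log N$, take $u=\tau_j$. By Lemma \ref{greedy}(b) all these
words become symbols before step $j$. Therefore $\log j\ge k(h-\eta)$, and
$$
\log j\le\tau_j\le\frac{h+3\eta}{h-\eta}\,(\log j+h).
$$
For the other values of $j$ we have $0\le\tau_j-\log j\le\eta\log N$. Now let
$\eta\to0$.
\end{proof}

With $u=\log n$ this argument needs only $\eps\to0$ and $\eps=n^{-o(1)}$, and it
gives $n^{1-o(1)}$ words with $D(v)\ge2$. Hence $n^{1-o(1)}$ substitutions are
made before we run out of repeated pairs. In particular, (\ref{cuts}) holds if
we take $\eps=1/\log n$ and continue until no pair is repeated.

We can now outline the proof of (\ref{main}). By the results above, $\log r(t)$
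is close to $\log(n/M(t))$. We must show that the latter is close to $H|t|$.
The difficulty is that the positions and lengths of the symbols depend on both
sequences. We therefore prove an estimate that holds for all $n$ and for all
partitions of $x_1^m$ at once.

\section{Frequencies via waiting times}\label{sec:waiting}

In this section $(\mu,\nu)$ is regular. Define
$$
I^-(w)=\inf_{n\ge1}\log\frac{n}{M_n(w)},\qquad
I^+(w)=\sup_{n\ge1}\log\frac{n}{\max(M_n(w),1)}.
$$
Both functions are nonnegative, and neither increases when $w$ is replaced by a
subword. By the ergodic theorem, $I^-(w)\le-\log\nu(w)\le I^+(w)$ almost surely.

\begin{lemma}\label{onesided}
For $I=I^-$ and for $I=I^+$, we have $I(x_1^k)/k\to H$ almost surely, and
$\sup_kI(x_1^k)/k$ is integrable.
\end{lemma}

\begin{proof}
By the maximal inequality, for $|w|=k$ the event
$I^-(w)<-\log\nu(w)-2\log k$ has probability at most $k^{-2}$. Independence,
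the Borel--Cantelli lemma and (\ref{R1}) give $\liminf I^-(x_1^k)/k\ge H$.

Now fix $x$, an integer $k_0$ and numbers $R_k\ge1$, and let
$$
G=\{y:\ W(x_1^k,y)\le R_k\text{ for all }k\ge k_0\}.
$$
Outside a set of measure at most $2\nu(G^c)$, for every $p$ at least half of the
shifts $\sigma^iy$, $0\le i<p$, belong to $G$. Take such a $y$, $k\ge k_0$,
$n\ge2(R_k+k)$ and $p=\lceil n/2\rceil$. Each shift in $G$ yields an occurrence
of $x_1^k$ inside $y_1^n$, and each occurrence is obtained from at most $R_k$
shifts. Thus $M_n(x_1^k)\ge n/(4R_k)$. Including the smaller values of $n$, we
get
$$
I^+(x_1^k)\le\log\big(4(R_k+k)\big)\qquad(k\ge k_0).
$$
First choose $R_k=e^{(H+\delta)k}$. By (\ref{R1}), $\nu(G^c)\to0$ as
$k_0\to\infty$, for almost every $x$. Hence $\limsup I^+(x_1^k)/k\le H+\delta$
almost surely, and both limits follow. Next choose $k_0=1$ and $R_k=e^{uk}$
with $u\ge K+1$. By (\ref{R2}), $\nu(G^c)\le2e^{K-u}$. Hence
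$\sup_kI^+(x_1^k)/k$ exceeds $u+\log8$ with probability at most $4e^{K-u}$.
\end{proof}

\begin{theo}[Uniformity over partitions]\label{partitions}
Let $I=I^-$ or $I=I^+$. Almost surely, as $m\to\infty$, for every sequence of
partitions $x_1^m=w_1\cdots w_p$ the sum
$$
\sum_{i=1}^p\big|I(w_i)-H|w_i|\big|
$$
is $O(m)$, and it is $o(m)$ if $p=o(m)$.
\end{theo}

\begin{proof}
By Fubini's theorem we may fix $y$ so that Lemma \ref{onesided} holds with
respect to $\mu$. Put
$$
\Psi_k(x)=\sup\Big\{\Big|\frac{I(x_a^b)}{l}-H\Big|:\
a\le0\le b,\ l=b-a+1\ge k\Big\}.
$$
We first show that $\Psi_k\to0$ almost surely. Fix $0<\delta<1/2$. Call a
position $i$ good if $|I(x_i^{i+l-1})-Hl|\le\delta l+C$ for all $l\ge1$, where
$C$ is so large that this has positive probability. By the ergodic theorem the
good positions have a positive density in each direction. Every $a\le0$ thus
lies between good positions $a^-\le a\le a^+$ with
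$a^+-a^-\le\delta|a|+C'(x)$. Since $|a|<l$, for large $l$ we have $a^+\le b$ and
$$
I(x_{a^+}^b)\le I(x_a^b)\le I(x_{a^-}^b).
$$
It follows that $\lim_k\Psi_k\le(H+2)\delta$, and $\delta$ is arbitrary.

Next, $\Psi_1$ is integrable. Let $S=\sup_lI(x_0^{l-1})/l$. Except with
probability $2\mu(S>u)$, for every $a\le0$ at least half of the positions
$i\in[2a,0]$ satisfy $S(\sigma^ix)\le u$. One of them then lies in $[2a,a]$, and
monotonicity gives $I(x_a^b)\le2ul$. Therefore
$\mu(\Psi_1>H+2u)\le2\mu(S>u)$. By dominated convergence, $E\Psi_k\to0$.

For each position $j$ covered by a word $w_i$ we have
$|I(w_i)/|w_i|-H|\le\Psi_{|w_i|}(\sigma^jx)$. The sum in the statement is thus
at most $\sum_{j\le m}\Psi_1(\sigma^jx)=O(m)$. The words shorter than $k$ cover
at most $kp$ positions, so for every $k$ and $u>0$ the sum is also at most
$$
\sum_{j=1}^m\Psi_k(\sigma^jx)+kpu+\sum_{j=1}^m(\Psi_1(\sigma^jx)-u)_+.
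$$
Divide by $m$, use the ergodic theorem, and then let $k,u\to\infty$.
\end{proof}

\section{The convergence}\label{sec:convergence}

\begin{theo}[Cross entropy via ranks]\label{maintheo}
Let $(\mu,\nu)$ be regular and $h(\nu)>0$. Suppose that, almost surely,
$$
\eps\to0,\qquad\log(1/\eps)=o(\log N),\qquad\log N=o(m).
$$
Then, almost surely:
\begin{enumerate}
\item[\rm(i)] $\hat h_r\to h(\mu\|\nu)$ and $\hat h_0\to h(\mu\|\nu)$;
\item[\rm(ii)] the number $q$ of symbols satisfies
$$
h(\mu\|\nu)\le\liminf\frac{q\log N}{m}\le\limsup\frac{q\log N}{m}
\le2h(\mu\|\nu);
$$
\item[\rm(iii)] if moreover $N\le\sqrt n$, then $\hat h_1\to h(\mu\|\nu)$.
\end{enumerate}
\end{theo}

\begin{proof}
{\it An upper bound for all words.} Put
$$
J(w)=I^+(w)+\log(32/\pi_{|w|}),\qquad U(w)=J(w)+2\log J(w).
$$
Note that $J\ge5$ and $U\le2J$. Note also that
\begin{equation}\label{pi}
\log(32/\pi_k)\le\log(32/\eps^2)+2\eps k+\log(k+1).
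\end{equation}
We claim that, for large $n$ and every word $w$,
\begin{equation}\label{upper}
\log z\le U(w),\qquad\text{where }z=\frac{n}{\max(D(w),1)}.
\end{equation}
If $\pi_{|w|}M(w)\ge32\log n$, Lemma \ref{pieces} gives $z\le e^{J(w)}$.
Otherwise $\pi_{|w|}\max(M(w),1)<32\log n$, and so
$z/\log(3z)\le n/\log(3n)\le e^{J(w)}$. In both cases
$z/\log(3z)\le e^{J(w)}$. The left side increases with $z\ge1$ and exceeds $e^J$
at $z=J^2e^J$. This proves (\ref{upper}).

{\it There are few symbols.} By (\ref{upper}) and Lemma \ref{greedy}(c),
\begin{equation}\label{adjacent}
\log N\le U(t_it_{i+1}).
\end{equation}
Sum over the odd $i<q$, and use $U\le2J$, (\ref{pi}) and the first part of
Theorem \ref{partitions}. We find
$$
\lfloor q/2\rfloor\big(\log N-2\log(32/\eps^2)\big)=O(m),
$$
so $q=O(m/\log N)$. In particular $q\log(1/\eps)=o(m)$. Consider any partition
of $x_1^m$ into at most $q$ words $w_i$. By (\ref{pi}) and the concavity of the
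logarithm, $\sum\log(32/\pi_{|w_i|})=o(m)$. Hence $\sum J(w_i)=O(m)$ and, again
by concavity, $\sum\log J(w_i)=o(m)$. Theorem \ref{partitions} now gives
\begin{equation}\label{both}
\sum_i\big|I^-(w_i)-H|w_i|\big|+\sum_i\big|U(w_i)-H|w_i|\big|=o(m).
\end{equation}

{\it Ranks.} For the symbol $t$ created at step $j$, Lemma \ref{greedy}(c) and
(\ref{upper}) give $I^-(t)\le\tau_j\le U(t)$. By Theorem \ref{ranks}, replacing
$\tau_j$ with $\log j$ costs $o(q\log N)=o(m)$ in total. The symbols that are
letters contribute $O(q)$. Thus (\ref{both}) yields
\begin{equation}\label{l1}
\sum_{i=1}^q\big|\log r(t_i)-H|t_i|\big|=o(m),
\end{equation}
and $\hat h_r\to H$. Since $r(t_i)\le N$, this also gives the lower bound in
(ii). The upper bound follows by summing (\ref{adjacent}) over the odd $i$ and
using (\ref{both}).

{\it One-symbol statistics.} For large $n$ each symbol $t=t_i$ has $M(t)\ge1$,
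and $D(t)\le F(t)\le M(t)$. Hence $\log(n/(F(t)+1))$ lies between
$I^-(t)-\log2$ and $U(t)$, so that
\begin{equation}\label{uni}
\sum_{i=1}^q\Big|\log\frac{n}{F(t_i)+1}-H|t_i|\Big|=o(m).
\end{equation}
Almost surely there are eventually at least $\eps n/2$ pieces, so
$\eps n/2\le F\le n+|\A|$. Then $q\log(F/n)=o(m)$, and $\hat h_0\to H$.

{\it Pair statistics.} For adjacent symbols $s,t$, Lemma \ref{local} gives
$D(st)\le F(s,t)\le M(st)$. If $N\le\sqrt n$, then
$\log n\ge\log r(s)+\log r(t)$. Treating separately the cases $M(st)\ge1$ and
$M(st)=0$, we obtain
$$
\min\{I^-(st),\ \log r(s)+\log r(t)\}-\log2
\le\log\frac{n}{F(s,t)+1}\le U(st).
$$
Apply (\ref{both}) to the pairs with odd $i$ and to those with even $i$, and use
(\ref{l1}). This gives
$$
\sum_{i=1}^{q-1}\Big|\log\frac{n}{F(t_i,t_{i+1})+1}-H|t_it_{i+1}|\Big|=o(m).
$$
Together with (\ref{uni}) it shows that $m\hat h_1=H(m-|t_1|)+o(m)$. Finally,
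$H|t_1|\le\log N+o(m)=o(m)$ by (\ref{l1}).
\end{proof}

\noindent{\it Example.} The constants in (ii) and the exponent in (iii) are
sharp. Let $\nu$ be the fair coin and $x=000\cdots$, so that $H=\log2$. Take
$m=n$, $\eps=1/\log n$ and $N=\lfloor n^\gamma\rfloor$, with $1/2<\gamma<1$. At
each step the parsing of $x_1^m$ is a run of copies of a symbol $0^L$, with $L$
a power of two, followed by a tail. A step moves at most one copy into the
tail. Moreover $L=O(\log n)$ almost surely, because $0^L$ occurs in $y_1^n$. The
tail therefore has $O(N\log n)$ letters, and $q\sim m/L$.

Fix $\theta\in(1,2)$ and let $n$ run along a subsequence on which
$\log N\sim\theta H2^i$, $i=1,2,\dots$. Then (ii) forces $L=2^i$ for large $i$,
and $q\log N/m\to\theta H$. Dropping the denominators in $\hat h_1$ and using
(\ref{uni}), we also get
$$
\hat h_1\le\frac{q\log n}{m}-H+o(1)\longrightarrow
\Big(\frac\theta\gamma-1\Big)H,
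$$
which is less than $H$ when $\theta<2\gamma$.

\vskip3pt
We now show that the cuts cannot simply be omitted. As in \cite{bccd}, let
$\bar\G_N\mu$ be the stationary law of the symbols after $N$ substitutions, and
let $\bar Z_N^\mu$ be their mean length. Theorem 5.1 of \cite{bccd} asserts that
$h_1(\bar\G_N\mu\|\bar\G_N\nu)/\bar Z_N^\mu\to h(\mu\|\nu)$ whenever
$\bar Z_N^\nu\to\infty$. This hypothesis holds if the most frequent pair of
$\nu$ is always chosen \cite[Theorem 4.1]{bcg}.

\begin{theo}[Failure without cuts]\label{failure}
There is a regular pair, with $\nu$ a $2$-Markov source of positive entropy and
$\mu$ periodic, such that $h(\mu\|\nu)=\log3$, while the most frequent pair
substitutions of the uncut source $\nu$ give, for every $N$,
$$
\bar Z_N^\mu=1,\qquad h_1(\bar\G_N\mu\|\bar\G_N\nu)=\tfrac12\log30.
$$
\end{theo}

\begin{proof}
Let $u=abac\,abac\cdots$ and let $\mu$ be uniform on its four shifts. The source
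$\nu$ is the stationary concatenation of independent blocks
$e\,g\,u_1\cdots u_L$. Here $g$ is a fixed letter, $e$ is uniform on four
further letters, and $L\ge0$ is independent of $e$, with $P(L\ge l)=3^{-l}$.
This source is $2$-Markov and irreducible, and $h(\mu\|\nu)=\log3$.

Put $w_j=gu_1\cdots u_j$. We claim that at every stage there is a $j\ge0$ with
the following property. In each block with $L\ge j$, the part after $e$ is
parsed as $w_j,u_{j+1},\dots,u_L$, and the symbols $w_j,a,b,c$ occur nowhere
else. Initially this holds with $j=0$.

Assume the property, and count per block the pairs that involve one of these
four symbols. The pair $(w_j,u_{j+1})$ has frequency $3^{-j}/3$. The pairs of
letters from $\{a,b,c\}$ have total frequency
$\sum_{l\ge j+2}3^{-l}=3^{-j}/6$. Any other such pair prescribes the letter $e$
of the block or of the next block, so its frequency is at most $3^{-j}/4$.
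Consequently the next substitution either involves none of the four symbols, or
merges $(w_j,u_{j+1})$. In the second case the property holds with $j+1$. This
proves the claim.

No pair of letters from $\{a,b,c\}$ is ever substituted, so $\bar\G_N\mu=\mu$.
Under $\bar\G_N\nu$ the letter $u_l$, $l>j$, has frequency $3^{-l}$ per block
and is followed by $u_{l+1}$ with probability $1/3$. The two phases of $a$ have
weights in the ratio $9:1$, in one order or the other. The transitions $b\to a$
and $c\to a$ therefore have probability $1/3$, and the transitions from $a$ to
$b$ and to $c$ have probabilities $3/10$ and $1/30$ in some order. The product
of the four numbers is $1/900$, which gives $h_1=\frac14\log900$.
\end{proof}

The comparisons in this proof involve only counts of blocks and have a fixed
relative margin. By Chernoff's bound they hold almost surely for the uncut
sample $y_1^n$ as well, for large $n$ and $N\le\log\log n$. In that case $q=m$
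and $\hat h_r=0$.

\section{Sources of finite memory}\label{sec:markov}

Let $\nu$ now be an ergodic Markov source of some order $\kappa$, which the
procedure does not know. In this case we obtain estimates that hold for every
admissible test word, even one that depends on the training sequence.

\begin{theo}[Finite memory]\label{markov}
Let $\nu$ be an ergodic $\kappa$-Markov source with $h(\nu)>0$. Let
$\eps\le1/2$ and $N$ be deterministic, with $\log(1/\eps)=o(\log N)$ and
$\log N=o(\log n)$. Almost surely the following hold for all large $n$, with
error terms uniform over all $m$ and all admissible words $x_1^m$.
\begin{enumerate}
\item[\rm(i)] Given the substitutions, the parsing of a new one-sided sequence
of law $\nu$ is exactly a Markov chain of order one.
\item[\rm(ii)] We have
$$
\Big|\hat h_1+\frac1m\log\nu(x_1^m)\Big|
\le n^{-1/2+o(1)}+O\Big(\frac{\log N}{m}\Big).
$$
\item[\rm(iii)] If $\eps\to0$, then
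$\sum_i\log r(t_i)=-\log\nu(x_1^m)+o(m+\log N)$.
\end{enumerate}
\end{theo}

\begin{proof}
Constants depend only on $\nu$. For admissible words put
$$
\ell(w)=-\log\big((1-\eps)^{|w|}\nu(w)\big).
$$
The function $\ell$ does not increase on passing to a subword, and
$\ell(uv)=\ell(u)+\ell(v)+O(1)$. Since the chain is irreducible and is not a
deterministic cycle, there is $\alpha>0$ with
$\alpha|w|-C\le\ell(w)\le C|w|$.

{\it Concentration.} For a function $g$ on words with $0\le g(w)\le|w|$, put
$$
\bar g=\sum_wg(w)\,\eps^2(1-\eps)^{|w|-1}\nu(w).
$$
We claim that, for any deterministic families of $\exp(n^{o(1)})$ such
functions, almost surely for large $n$ all their members satisfy
\begin{equation}\label{conc}
\Big|\frac1n\sum_wg(w)D(w)-\bar g\Big|\le\Delta,\qquad\Delta=n^{-1/2+o(1)}.
\end{equation}
Let $\Lambda=\lceil4\eps^{-1}\log n\rceil=n^{o(1)}$. Except with probability
$n^{-3}$, no piece is longer than $\Lambda$. Extend the cuts to $\mathbb Z$. Put
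$\xi_i=g(w)$ if a piece $w$ with $|w|\le\Lambda$ starts at $i$, and $\xi_i=0$
otherwise. Then $\sum_{i\le n}\xi_i=\sum_wg(w)D(w)+O(\Lambda)$ outside the
exceptional event, and $E\xi_i=\bar g+O(1/n)$.

Reveal letters and cuts from left to right. The Doob martingale of $\sum\xi_i$
has increments $O(\Lambda^2)$. Indeed, the terms within distance $\Lambda+1$ of
the revealed position contribute $O(\Lambda^2)$, and the earlier terms are
already determined. The later terms contribute $O(\Lambda)$, because for an
irreducible finite transition matrix $P$ the partial sums of
$\sum_j(P^j\phi-E\phi)$ are $O(\max|\phi|)$. By Azuma's inequality, a deviation
$n\Delta/2$ has probability at most $2\exp(-cn\Delta^2/\Lambda^4)$. A union
bound and the Borel--Cantelli lemma prove (\ref{conc}).

We use the following functions of a piece. For each word $v$ with
$|v|\le\log n$, we take the indicator of $v$ and the number of occurrences of
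$v$. For each of the at most $(N+|\A|)^{2N}$ lists of substitutions, we take the
number of occurrences of each symbol, and of each pair, in the parsing. If
$M'(v)$ counts the occurrences of $v$ inside the pieces, then in particular
\begin{equation}\label{words}
D(v)/n\ge\eps^2e^{-\ell(v)}-\Delta,\qquad
M'(v)/n\le2e^{-\ell(v)}+\Delta\qquad(|v|\le\log n).
\end{equation}
Note that $\Delta$ is eventually smaller than any fixed power of $1/N$.

{\it The order of the substitutions.} For some length $O(\log N)$ there are more
than $N+|\A|$ admissible words. By (\ref{words}) and Lemma \ref{greedy}(b), the
$N$ steps can be performed and $c_N\ge nN^{-C}$. Every prefix $v$ of the symbol
created at step $j$ has $M'(v)\ge c_j$. By (\ref{words}) the symbol must
therefore be shorter than $\log n$. Write $\lesssim$ for inequality up to a
uniform error $o(\log N)$. A second use of (\ref{words}) gives
\begin{equation}\label{early}
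\ell(t)\lesssim\tau_j\quad\text{if $t$ is created at step $j$.}
\end{equation}
In particular all symbols have length $O(\log N)$. Then Lemmas \ref{local} and
\ref{greedy}(b) and the first bound in (\ref{words}) give
\begin{equation}\label{late}
\tau_j\lesssim\ell(s)+\ell(t)
\end{equation}
whenever $s,t$ are adjacent in the parsing of an admissible word after $j-1$ or
more steps. Thus $\ell(t)=\tau_{r(t)}+o(\log N)$ for every new symbol.

{\it There are no short symbols.} Let $s,t$ be adjacent in the final parsing of
an admissible word. We show that $\ell(t)\lesssim3\ell(s)$. Call a symbol
\emph{young} if it was created later than $s$, letters being created at step
$0$. A symbol that is not young has $\ell\lesssim\ell(s)$, so we may assume
that $t$ is young.

Let $t$ be created from the pair $(t',v)$. Just before this step $s$ is adjacent
to $t'$, so
$$
\ell(t')+\ell(v)\lesssim\tau_{r(t)}\lesssim\ell(s)+\ell(t').
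$$
Hence $\ell(v)\lesssim\ell(s)$. If $t'$ is not young, we are done. Otherwise let
$t'$ be created from $(t'',u)$. The same argument gives
$\ell(u)\lesssim\ell(s)$. Just before $t'$ is created, $u$ is followed by a
symbol that is a prefix of $v$. Therefore
$$
\ell(t')\lesssim\tau_{r(t')}\lesssim\ell(u)+\ell(v)\lesssim2\ell(s),
$$
and $\ell(t)\lesssim3\ell(s)$, as claimed.

By (\ref{late}), $\log N\le\tau_N\lesssim4\ell(s)$. The mirror argument gives
$\log N\lesssim4\ell(t)$. Thus, in the parsing of an admissible word into two or
more symbols, every symbol has length at least $c\log N$, which is eventually at
least $\kappa$.

{\it Proof of {\rm(i)}.} Let $\rho_0(t)$ be the probability that the parsing of
a sequence begins with the symbol $t$, given that the sequence begins with the
word $t$. Let $t_1\cdots t_p$ be an admissible parsing whose symbols have length
at least $\kappa$. By Lemma \ref{local} and the Markov property, the parsing of
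the sequence begins with it with probability $\nu(t_1\cdots t_p)\rho_0(t_p)$.
Hence the conditional probability of $t$, after any history ending in $s$, is
$\nu(st)\rho_0(t)/(\nu(s)\rho_0(s))$ if the pair $s,t$ is an admissible parsing,
and zero otherwise.

{\it Proof of {\rm(ii)}.} Put
$$
\lambda(s)=\sum_u\eps(1-\eps)^{|u|}\frac{\nu(us)}{\nu(s)},\qquad
\rho(s)=\sum_v\eps(1-\eps)^{|v|}\frac{\nu(sv)}{\nu(s)}.
$$
The first sum is over the words $u$ such that the parsing of $us$ ends with $s$,
and the second over the words $v$ such that the parsing of $sv$ begins with $s$.
The empty word is included, so both sums lie in $[\eps,1]$.

Let $f(s)$ and $f(s,t)$ be the values of $\bar g$ that correspond to the counts
$F(s)$ and $F(s,t)$. For adjacent symbols of the parsing of $x_1^m$, Lemma
\ref{local} and $|s|,|t|\ge\kappa$ give the exact formulas
$$
f(s)=\frac{\lambda(s)e^{-\ell(s)}\rho(s)}{1-\eps},\qquad
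f(s,t)=\frac{\lambda(s)e^{-\ell(st)}\rho(t)}{1-\eps}.
$$
Also $\ell(t_it_{i+1})-\ell(t_i)=\ell(t_1\cdots t_{i+1})-\ell(t_1\cdots t_i)$.
The following sum therefore telescopes:
$$
\sum_{i=1}^{q-1}\log\frac{f(t_i)}{f(t_i,t_{i+1})}
=\ell(x_1^m)-\ell(t_1)+\log\frac{\rho(t_1)}{\rho(t_q)}
=\ell(x_1^m)+O(\log N).
$$
All the values of $f$ in it are at least $N^{-C}$. By (\ref{conc}), replacing
$f(\cdot)$ with $(F(\cdot)+1)/n$ changes each term by
$O(N^C\Delta)=n^{-1/2+o(1)}$. Divide by $m$ and recall the definition of $\ell$.

{\it Proof of {\rm(iii)}.} By Theorem \ref{ranks},
$\log r(t_i)=\ell(t_i)+o(\log N)$. It remains to sum over $i$, using
$q\le1+m/(c\log N)$ and $\sum_i\ell(t_i)=-\log\nu(x_1^m)+O(q+\eps m)$.
\end{proof}

Write $\hat h_1(x|y)$ for the estimator trained on $y_1^n$ and evaluated on
$x_1^n$.

\begin{theo}[Relative entropy at a nearly parametric rate]
Let $\mu$ and $\nu$ be ergodic sources of finite memory and positive entropy,
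with $\mu(w)=0$ whenever $\nu(w)=0$. Let $\eps$ and $N$ be as in Theorem
\ref{markov}. Then, almost surely,
$$
\big|\hat h_1(x|y)-\hat h_1(x|x)-d(\mu\|\nu)\big|\le n^{-1/2+o(1)}.
$$
\end{theo}

\begin{proof}
Theorem \ref{markov}(ii) is uniform in the test word, so it applies to both
terms. Their difference is within $n^{-1/2+o(1)}$ of
$n^{-1}\log(\mu(x_1^n)/\nu(x_1^n))$. Up to a bounded term, this logarithm is an
additive functional of an irreducible finite Markov chain, with mean
$d(\mu\|\nu)$ per letter. The law of the iterated logarithm completes the proof.
\end{proof}

\section{Conclusions and remarks}\label{sec:conclusions}

For a regular pair with $h(\nu)>0$, the choice $\eps=1/\log n$, with
substitutions continued until no pair is repeated, gives a consistent estimator
$\hat h_r$ with nothing to tune. Subtracting a consistent estimate of $h(\mu)$
gives the relative entropy. If the symbols are numbered from $1$ to $|\A|+N$,
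letters first, each term of (\ref{main}) changes by a bounded amount and the
limit is the same.

The role of the cuts is visible in Theorem \ref{failure}. A word may be frequent
in the text and yet rare as a pair of symbols, because its neighbors keep
absorbing its ends. A cut at each end shields the word from its neighbors. For a
word of length $k$ this costs a factor $\eps^2(1-\eps)^{k-1}$ in frequency,
which under the hypotheses of Theorem \ref{maintheo} is $N^{-o(1)}$ for words of
length $O(\log N)$.

Two questions remain open. Our counterexample has a periodic $\mu$, and we do
not know whether (\ref{main}) holds without cuts when both sources are Markov
and have positive entropy. Nor do we know whether, for such sources,
$q\log N/m$ converges to a universal multiple of $h(\mu\|\nu)$. For the cut
procedure, Theorem \ref{maintheo} would place this multiple between $1$ and $2$.

\begin{thebibliography}{99}

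\bibitem{ac} R. Avalos and T. Can, Tokenization renormalization group,
arXiv:2612.07659 (2026).

\bibitem{bgpr} N. Barnfield, R. Grondin, G. Pozzoli and R. Raqu\'epas, On the
Ziv--Merhav theorem beyond Markovianity, I and II, arXiv:2310.01367 and
arXiv:2312.02098 (2023).

\bibitem{bccd} D. Benedetto, E. Caglioti, G. Cristadoro and M. Degli Esposti,
Relative entropy via non-sequential recursive pair substitution,
{\it J. Stat. Mech.} (2010) P09010, arXiv:1007.3384.

\bibitem{bcg} D. Benedetto, E. Caglioti and D. Gabrielli, Non-sequential
recursive pair substitution: some rigorous results, {\it J. Stat. Mech.} (2006)
P09011.

\bibitem{ckv} H. Cai, S. R. Kulkarni and S. Verd\'u, Universal divergence
estimation for finite-alphabet sources, {\it IEEE Trans. Inform. Theory}
{\bf 52} (2006) 3456--3475.

\bibitem{cdjr} G. Cristadoro, M. Degli Esposti, V. Jak\v si\'c and
R. Raqu\'epas, On a waiting-time result of Kontoyiannis: mixing or decoupling?,
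arXiv:2209.09717 (2022).

\bibitem{gage} P. Gage, A new algorithm for data compression,
{\it The C Users Journal} {\bf 12} (1994) 23--38.

\bibitem{G} P. Grassberger, Data compression and entropy estimates by
non-sequential recursive pair substitution, arXiv:physics/0207023 (2002).

\bibitem{hayase} J. Hayase, A. Liu, Y. Choi, S. Oh and N. A. Smith, Data mixture
inference: what do BPE tokenizers reveal about their training data?,
arXiv:2407.16607 (2024).

\bibitem{konto} I. Kontoyiannis, Asymptotic recurrence and waiting times for
stationary processes, {\it J. Theoret. Probab.} {\bf 11} (1998) 795--811.

\bibitem{lm} N. J. Larsson and A. Moffat, Off-line dictionary-based compression,
{\it Proc. IEEE} {\bf 88} (2000) 1722--1732.

\bibitem{ow} D. S. Ornstein and B. Weiss, How sampling reveals a process,
{\it Ann. Probab.} {\bf 18} (1990) 905--930.

\bibitem{rjr} N. Rajaraman, J. Jiao and K. Ramchandran, Toward a theory of
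tokenization in LLMs, arXiv:2404.08335 (2024).

\bibitem{shb} R. Sennrich, B. Haddow and A. Birch, Neural machine translation of
rare words with subword units, {\it Proc. ACL} (2016) 1715--1725.

\bibitem{shields} P. C. Shields, {\it The Ergodic Theory of Discrete Sample
Paths}, American Mathematical Society (1996).

\bibitem{vieira} T. Vieira et al., Language models over canonical byte-pair
encodings, arXiv:2506.07956 (2025).

\bibitem{zhang} Q. Zhang et al., Can released LLM vocabularies support
token-level estimation of hidden corpora?, arXiv:2608.10690 (2026).

\bibitem{zl} J. Ziv and A. Lempel, Compression of individual sequences via
variable-rate coding, {\it IEEE Trans. Inform. Theory} {\bf 24} (1978) 530--536.

\bibitem{zm} J. Ziv and N. Merhav, A measure of relative entropy between
individual sequences with application to universal classification,
{\it IEEE Trans. Inform. Theory} {\bf 39} (1993) 1270--1279.

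\end{thebibliography}

\end{document}
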